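# A PROOF WITHOUT EXPONENTIAL MOMENTS OF THE DEVIATION BOUND FOR SUMS OF NON-NEGATIVE RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Maurer's lower tail bound for sums of independent non-negative random variables with finite second moments. It rests on the fact that a convex function lies above its tangents. It uses no moment generating function, no Taylor estimate and no optimization. For independent summands the same tangent inequality also gives a short proof of a sharper normal comparison theorem of Pinelis.

*Key words and phrases:* Lower tail, convexity, size bias, tensor power trick.

*Mathematics Subject Classification.* 60E15, 60G50.

## 1. Introduction

Let $X_1,\dots,X_m$ be independent non-negative random variables with finite second moments, and write

$$S=\sum_i X_i,\qquad \mu=E[S],\qquad V=\sum_i E\left[X_i^2\right].$$

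Our subject is the bound

$$\Pr\{\mu-S\ge t\}\le \exp\left(\frac{-t^2}{2V}\right),\qquad t>0, \tag{1.1}$$

which is the main theorem of Maurer [6]. As Pinelis [7] points out, it also follows from earlier work of Pinelis and Utev [8]. For multiples of indicator variables it is a case of the weighted form of Janson's inequality (see [5] and [9, Remark 3]).

The arguments in [5], [6], [8] and [9] all estimate the Laplace transform $E[e^{-\beta S}]$ and then choose the best $\beta$. We work instead with the integral $G$ of the distribution function of $S$. This function is convex, and its tangent inequality gives

$$VG'(s)\ge(\mu-s)\,G(s).$$

With equality in place of inequality, this is the differential equation of the Gaussian function in (1.1). Integration gives the bound with a small loss, which disappears on passing to independent copies.

The closest earlier argument known to us is Lemma 2.1 of Arratia and Baxendale [1], a recursion for the distribution function under a boundedness hypothesis. That paper builds on the use of size biasing by Ghosh and Goldstein [4], and we borrow this idea too. Daly [3] derives convex comparisons from size biasing for integer-valued variables, and positive parts are familiar test functions from the work of Bentkus [2] and Pinelis [7]. The passage to copies is the standard tensor power trick [10]. What appears to be new is the use of the tangent to $G$, which makes boundedness unnecessary, and the resulting proofs.

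Section 2 contains the proof of (1.1). Section 3 explains in what respect it is simpler than the earlier ones, and Section 4 treats the normal comparison. We write $x_+=\max(x,0)$. If $V=0$ then $S=0$ almost surely and the probability in (1.1) vanishes, so we assume $V>0$, and hence $\mu>0$, throughout.

## 2. Statement and Proof of the Main Result

**Theorem 2.1** ([6], [8]). *If $X_1,\dots,X_m$ are independent and non-negative with finite second moments, then (1.1) holds for every $t>0$.*

*Proof.* The function

$$G(s)=E\left[(s-S)_+\right]=\int_{-\infty}^s\Pr\{S\le r\}\,dr$$

is convex, with right derivative $G'(s)=\Pr\{S\le s\}$. Since $S-X_i$ is independent of $X_i$ and is at most $S$,

$$E\left[(s-S)_+\mid X_i\right]\ \ge\ G(s-X_i)\ \ge\ G(s)-X_i\,G'(s). \tag{2.1}$$

Multiply by $X_i$, take expectations and sum over $i$. As $(s-S)_+$ vanishes unless $S\le s$, we get

$$s\,G(s)\ \ge\ E\left[S\,(s-S)_+\right]\ \ge\ \mu\,G(s)-V\,G'(s). \tag{2.2}$$

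Thus the continuous function $G(s)\,e^{(\mu-s)^2/(2V)}$ has a non-negative right derivative, so it is non-decreasing. Its value at $\mu$ is $G(\mu)\le\mu$. For $t\ge1$ Markov's inequality therefore gives

$$\Pr\{S\le\mu-t\}\ \le\ G(\mu-t+1)\ \le\ \mu\,e^{-(t-1)^2/(2V)}. \tag{2.3}$$

Now let $t>0$ and take $n\ge1/t$ independent copies of the family $(X_i)$. If each of the $n$ sums is at most $\mu-t$, their total is at most $n\mu-nt$. So (2.3), applied to all $nm$ variables, gives

$$\Pr\{S\le\mu-t\}^n\ \le\ n\mu\,e^{-(nt-1)^2/(2nV)}.$$

Take $n$-th roots and let $n\to\infty$. □

The monotonicity found in the proof also bounds the expected amount by which the deviation exceeds $t$.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let $\sigma^2$ be the variance of $S$. Then for $t\ge0$*

$$E\left[(\mu-S-t)_+\right]\le\frac{\sigma}{2}\exp\left(\frac{-t^2}{2V}\right).$$

*Proof.* The left side is $G(\mu-t)\le G(\mu)e^{-t^2/(2V)}$, and $G(\mu)=\frac12E|S-\mu|\le\sigma/2$. □

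## 3. Comparison to Other Proofs

The simplest earlier proof known to us is the one in [6], where it is credited to McDiarmid. It has the following steps.

1. Prove $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and apply it to $\beta X_i$.
2. Return to exponential form by means of $1+y\le e^y$.
3. Factorize $E[e^{-\beta S}]$.
4. Apply Markov's inequality.
5. Minimize over $\beta$.

Janson's method (see [5] and [9]) replaces the first three steps by estimating and integrating the logarithmic derivative of the Laplace transform. It still needs an inequality for the exponential function and a choice of $\beta$.

Of the five steps, the proof in Section 2 keeps only Markov's inequality. Everything it needs to know about an individual summand is in the line (2.1), whose two inequalities are monotonicity and convexity and require no computation. No auxiliary numerical inequality has to be found or verified, and no parameter has to be tuned: the shift by $1$ in (2.3) could be replaced by any positive constant. The form of the bound also becomes visible. The second moments arise when the increment $X_i$ along the tangent is multiplied by the weight $X_i$, and the exponential function enters only as an integrating factor.

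The price is the integration of (2.2) and the final passage to copies. The simplification we claim lies in the estimates required and not in the number of lines, since the five steps above can be written at least as briefly. Also, the exponential moment method extends to martingales [6, Section 4], and we make no such claim for the present argument.

To compare with [1], suppose that $0\le X_i\le c$ and put $F=G'$. Lemma 2.1 of [1] then states that

$$sF(s)\ge\mu F(s-c).$$

It is iterated there to obtain a product bound, while the Gaussian lower tail bound of [1], with $c\mu$ in place of $V$, is derived from the moment generating function. The constant $c$ is needed to bound $F(s-X_i)$ from below. For $G(s-X_i)$ the tangent supplies a lower bound which is linear in $X_i$, however large $X_i$ may be.

## 4. Comparison with a Normal Variable

The first inequality in (2.2) discards the term $E[(s-S)_+^2]$. Keeping it gives the following result, which is contained in Theorem 2.4 of [7]. The proof in [7] also covers certain dependent summands. It proceeds by induction, a reduction to two-point distributions and the verification of an inequality in two parameters. For independent summands these steps can all be avoided.

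**Theorem 4.1** ([7]). *Let the $X_i$ be as in Theorem 2.1, and let $N$ be normal with mean $\mu$ and variance $V$. Then for every real $s$*

$$E\left[(s-S)_+^2\right]\le E\left[(s-N)_+^2\right].$$

*Proof.* The second inequality in (2.2) can be rewritten as

$$E\left[(s-S)_+^2\right]\le(s-\mu)\,E\left[(s-S)_+\right]+V\Pr\{S\le s\}. \tag{4.1}$$

With $N$ in place of $S$ this is an equality, because integration by parts gives $E[(\mu-N)(s-N)_+]=V\Pr\{N\le s\}$. Hence the continuously differentiable function

$$w(s)=E\left[(s-S)_+^2\right]-E\left[(s-N)_+^2\right]$$

satisfies

$$2w(s)\le(s-\mu)\,w'(s)+V\,w''(s), \tag{4.2}$$

where $w''(s)=2\Pr\{S\le s\}-2\Pr\{N\le s\}$ is the right derivative of $w'$.

For $s\le0$ we have $w(s)\le0$. Since the variance of $S$ is at most $V$, we also have $E[(s-S)^2]\le E[(s-N)^2]$. Therefore $w(s)\le E[(N-s)_+^2]$, which tends to $0$ as $s\to\infty$. If $w$ were positive anywhere, it would thus attain a positive maximum. At that point $w'=0$ and $w''\le0$, contradicting (4.2). □

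As explained in [7, Section 2], this comparison implies

$$\Pr\{\mu-S\ge t\}\le\frac{e^2}{2}\Pr\{\mu-N\ge t\},$$

which improves on (1.1) by a factor of order $\sqrt V/t$ when $t/\sqrt V$ is large.

## 5. Conclusion

For independent non-negative summands with finite second moments, both the bound (1.1) and its refinement by normal comparison follow from the tangent inequality (2.1). We do not know whether an equally direct argument gives their martingale versions.

## References

[1] R. ARRATIA AND P. BAXENDALE, Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior, *Probab. Theory Related Fields*, **162** (2015), 411–429. arXiv:1306.0157.

[2] V. BENTKUS, On Hoeffding's inequalities, *Ann. Probab.*, **32** (2004), 1650–1673.

[3] F. DALY, Negative dependence and stochastic orderings, *ESAIM Probab. Stat.*, **20** (2016), 45–65. arXiv:1504.06493.

[4] S. GHOSH AND L. GOLDSTEIN, Concentration of measures via size-biased couplings, *Probab. Theory Related Fields*, **149** (2011), 271–278.

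[5] S. JANSON, Poisson approximation for large deviations, *Random Structures Algorithms*, **1** (1990), 221–229.

[6] A. MAURER, A bound on the deviation probability for sums of non-negative random variables, *J. Inequal. Pure Appl. Math.*, **4**(1) (2003), Article 15.

[7] I. PINELIS, Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables, *Electron. J. Probab.*, **21** (2016). Numbering as in arXiv:1503.06482.

[8] I. PINELIS AND S. UTEV, Exact exponential bounds for sums of independent random variables, *Theory Probab. Appl.*, **34** (1989), 340–346.

[9] O. RIORDAN AND L. WARNKE, The Janson inequalities for general up-sets, *Random Structures Algorithms*, **46** (2015), 391–395. arXiv:1203.1024.

[10] T. TAO, Amplification, arbitrage, and the tensor power trick, in *Structure and Randomness*, Amer. Math. Soc., Providence, 2008.
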